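\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ex}{\mathbf e_x}
\newcommand{\ey}{\mathbf e_y}
\newcommand{\eps}{\varepsilon}

\title{Rendezvous on the Line with Different Nonzero Speeds and a Random Initial Distance is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how hard it is to solve the asymmetric Rendezvous game on the line, without markers, when the speeds are bounded by $v$ and $1$ and the initial distance takes finitely many values with known probabilities. Each order of the possible meetings gives a linear program, and we ask whether the best order can be found efficiently. It can if $v=0$ or $v=1$. We prove that for every fixed rational $v$ with $0<v<1$ it is NP-complete to decide whether the Rendezvous value is at most a given number. We also give a fully polynomial approximation scheme for all rational $v\in[0,1]$.
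\end{abstract}

\section{Introduction}
This article concerns the asymmetric Rendezvous problem of Alpern and Gal \cite{AG95}. Two players start on a line and face independent random directions. Neither knows on which side the other is. They may agree beforehand on two different strategies, and they minimize the expected meeting time. For unit speeds and a known distance $d$ the value is $13d/8$.

The distance may be random. Discrete distributions already appear in \cite{AG95}, and general ones are studied in \cite{BG98}. Alpern and Beck \cite{AB99} show that, for equal speeds, the game is equivalent to a search on two separate lines by two searchers who share a speed budget. They use this to solve it when the distribution function is convex on its support.

The speeds may also differ. For bounds $v\le1$ and $1$ and a known distance, the solution is in \cite[Chapter 17.1]{AGbook}. The slow player begins by waiting if $v<(\sqrt5-1)/2$, and moves at once for larger $v$. Leone and Cohen \cite{LC} formulate this game as a family of linear programs, indexed by the order of the meetings and the directions of motion, and solve every member of the family. In the same way they treat markers, which had been studied for equal speeds in \cite{BG01,LA18}.

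If one player cannot move, a finite distribution gives the minimum latency problem on the line, which Afrati et al.\ \cite{Afrati} solve by dynamic programming. Minimum latency becomes NP-hard on weighted trees \cite{Sitters}, and on the line when there are time windows \cite{Tsi}. The Rendezvous game has neither feature. Its data are also highly symmetric, since each distance creates four equally likely cases. We know of no earlier hardness result for it.

\section{Our contributions}
With $n$ possible distances the method of \cite{LC} leads to exponentially many linear programs. We ask whether this enumeration can be avoided. We consider only the game without markers.

Unless $\mathrm P=\mathrm{NP}$, the only rational speeds for which it can be avoided are $v=0$ and $v=1$. These two cases follow easily from the ideas of \cite{Afrati,AB99}. Our main result, Theorem \ref{th:hard}, is that the problem is NP-complete for each fixed rational $v\in(0,1)$. Thus an arbitrarily small difference between the speeds makes the game hard, and so does an arbitrarily small speed given to an immobile player. The hardness concerns exact solutions: Theorem \ref{th:alg} gives a fully polynomial approximation scheme for every rational $v\in[0,1]$.

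In the reduction, the slow player is forced to walk steadily one way while the fast player zigzags. At many of his turns the fast player may go slightly further to check an unlikely distance, and we make him almost indifferent to doing so. When $0<v<1$ each such detour shifts the later turning points. The shifts add up, and one last distance tests their sum.

\section{Problem formulation}
Let $v\in[0,1]$ be rational. An instance consists of rational distances $0<d_1<\dots<d_n$ with positive rational probabilities $p_1,\dots,p_n$, written in binary. Player I chooses a $v$-Lipschitz function $f$ and player II a $1$-Lipschitz function $g$, with $f(0)=g(0)=0$. Player I is at $f(t)$. Player II is one of the $4n$ agents at $\pm d_i\pm g(t)$, each of probability $p_i/4$. The Rendezvous value $R$ is the least expected time of the first meeting.

We use the sum and the difference of the strategies, as \cite{AB99} does for $v=1$. Put
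\[
x=\frac{g+f}{1+v},\quad y=\frac{g-f}{1+v},\quad \rho=\frac{1-v}{1+v},\quad \ex=(1,\rho),\quad \ey=(\rho,1).
\]
A pair of strategies is the same as a \emph{path} $(x(t),y(t))$ from the origin whose velocity lies in the convex hull of $E=\{\pm\ex,\pm\ey\}$. The four agents of distance $d_i$ are met when the path hits the lines $x=\pm h$ and $y=\pm h$, where $h=d_i/(1+v)$. We call these lines the \emph{targets} of \emph{level} $h$. The \emph{symmetries} are generated by $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$. They preserve $E$ and permute the targets of each level transitively.

More generally, a \emph{task} is a starting point together with finitely many vertical or horizontal targets with positive weights, all data being rational. The cost of a path is the weighted sum of its first hitting times.

In the spirit of \cite{LC}, fix an order $\Lambda_1,\dots,\Lambda_m$ of the targets, with weights $w_1,\dots,w_m$. Let $P_0$ be the starting point. Call the part of the path between hits $i-1$ and $i$ the $i$-th \emph{leg}, and let $u_{i,\mathbf e}$ be the time it spends in direction $\mathbf e\in E$. This gives the linear program
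\begin{equation}\label{eq:LP}
\begin{gathered}
\min\ \sum_i w_it_i,\qquad t_i=\sum_{j\le i}\sum_{\mathbf e\in E}u_{j,\mathbf e},\\
P_0+\sum_{j\le i}\sum_{\mathbf e\in E}u_{j,\mathbf e}\,\mathbf e\in\Lambda_i\quad(1\le i\le m),\qquad u\ge0.
\end{gathered}
\end{equation}
A path that hits the targets in this order gives a feasible point whose $t_i$ are its hitting times: write the velocity as a measurable convex combination of $E$ and integrate over each leg. Conversely, a feasible point gives a path that hits each $\Lambda_i$ no later than $t_i$. So the optimal cost is attained, and is the minimum of (\ref{eq:LP}) over all orders.

Linear programs can be solved in polynomial time, and their vertices have polynomial length in binary \cite{Sch}. Hence deciding whether $R$ is at most a given rational is in NP, with the order as certificate. We also get the following standard way to impose priorities.

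\begin{proposition}\label{pr:lex}
Split the targets of a task into classes, and let $J_1,\dots,J_k$ be their contributions to the cost. One can compute in polynomial time a rational $\eta>0$ such that the paths minimizing $\sum_i\eta^{i-1}J_i$ are exactly those minimizing $(J_1,\dots,J_k)$ lexicographically.
\end{proposition}
\begin{proof}
Choose an integer $H$ of polynomial length that bounds the numerator and denominator of each $J_i$ at every vertex of (\ref{eq:LP}), for every order. Put $\eta=1/(3H^3)$. If the cost vectors of two vertices differ, the first differing entries differ by at least $H^{-2}$, and later ones by at most $H$. Since $H\eta/(1-\eta)<H^{-2}$, the two criteria rank these vectors alike. Let $J^*$ be the best of them. Every feasible point is a convex combination of vertices plus a nonnegative vector, which cannot decrease any $J_i$. So under either criterion a path is optimal exactly when its cost vector is $J^*$.
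\end{proof}

\section{Solution of the problem by shortest paths}
Represent the point $A\ex+B\ey$ by $(A,B)$. A straight move from $(A,B)$ to $(A',B')$ can be made in time $|A'-A|+|B'-B|$. Given a finite set $\Gamma\subset\mathbb Q$ containing $0$, we build a graph modelled on the dynamic program of \cite{Afrati}.

The nodes are the triples $(S,A,B)$ with $A,B\in\Gamma$. Here $S$ is a set of targets that contains, with each member, all parallel targets between that member and the origin. There are $(n+1)^4$ such sets. For all $A',B'\in\Gamma$ there is an arc from $(S,A,B)$ to $(S',A',B')$, where $S'$ is $S$ together with the targets that meet the segment from the origin to $A'\ex+B'\ey$. Its length is $|A'-A|+|B'-B|$ times the total weight of the targets outside $S$. A route from $(\emptyset,0,0)$ to a node containing all targets gives a path whose cost is at most the length of the route.

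Take an optimal solution of (\ref{eq:LP}) for the best order, with $m=4n$. Summing its variables gives points $(A_i,B_i)$ on $\Lambda_i$, with $A_0=B_0=t_0=0$ and
\[
|A_i-A_{i-1}|+|B_i-B_{i-1}|\le t_i-t_{i-1}.
\]
Suppose we replace each of them by a point of $\Gamma^2$ on or beyond $\Lambda_i$, so that the new polygon reaches its $i$-th point by time $(1+\eps)t_i$. Then the shortest route has length at most $(1+\eps)R$.

For $v\in\{0,1\}$ this is possible with $\eps=0$, where $\Gamma$ consists of $0$, the levels and their negatives. If $v=0$ then $x=y=A+B$, and we use the points $(A_i+B_i,0)$. If $v=1$ then $(x,y)=(A,B)$. We replace $A_i$ by the abscissa of the last vertical target among $\Lambda_1,\dots,\Lambda_i$, and $B_i$ by the ordinate of the last horizontal one, using $0$ if there is none. By the triangle inequality no point is reached later.

For general $v$, let $h_{\min}$ and $h_{\max}$ be the extreme levels and $w$ the least weight. If player I waits, player II can finish by time $3d_n\le6h_{\max}$. Hence $R\le 6h_{\max}$, and
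\[
|A_i|+|B_i|\le t_i,\qquad h_{\min}\le t_i\le6h_{\max}/w.
\]
Given a rational $\eps\in(0,1]$, put $\zeta=\eps/(6m)$. Let $\Gamma$ consist of $0$ and the numbers $\pm\zeta h_{\min}(1+\zeta)^j$, $j\ge0$, up to the first whose absolute value exceeds $6h_{\max}/w$. This set has a description of length polynomial in the input length and $1/\eps$.

Round $A_i$ and $B_i$ both up to $\Gamma$ if $\Lambda_i$ is on the positive side, and both down otherwise. The new point is on or beyond $\Lambda_i$, because $x$ and $y$ are nondecreasing in $A$ and $B$. The two rounding errors sum to at most $\zeta t_i+2\zeta h_{\min}\le3\zeta t_i$. So the new point is reached by time $t_i+6\zeta\sum_{j\le i}t_j\le(1+\eps)t_i$. This proves the following.

\begin{theorem}\label{th:alg}
Consider the game without markers with a finite rational distribution of the distance. For $v\in\{0,1\}$, optimal strategies can be computed in polynomial time. For every rational $v\in[0,1]$, strategies with expected meeting time at most $(1+\eps)R$ can be computed in time polynomial in the input length and $1/\eps$.
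\end{theorem}

\section{Solution of the problem with few targets}
From now on $v\in(0,1)$ is a fixed rational, so that $0<\rho<1$ and $v=(1-\rho)/(1+\rho)$. Uniqueness of a path always means uniqueness up to its last hit. In this section all weights are $1$.

To \emph{pursue} a vertical target is to move to it with velocity $\pm\ex$, and to pursue a horizontal one is to move to it with velocity $\pm\ey$. In the game, player I and one agent then run towards each other at full speed. All velocities satisfy
\[
|x'|,|y'|\le1,\qquad |x'+y'|\le1+\rho,\qquad |x'-y'|\le1-\rho.
\]
If a path increases $x$ by $a\ge0$ in time $a+\lambda$, we call $\lambda\ge0$ its \emph{delay}. The delay is zero only for a pursuit. The change of $y$ over the same period satisfies
\begin{equation}\label{eq:delay}
\rho a-(1-\rho)\lambda\le\Delta y\le\rho a+(1+\rho)\lambda.
\end{equation}
We also use the images of (\ref{eq:delay}), and of the propositions below, under the symmetries.

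A vertical and a horizontal target are \emph{aligned} if, seen from the starting point, both lie in the positive direction or both in the negative direction. Otherwise they are \emph{opposed}. Put
\[
\Phi(a,b)=\min\{(2-\rho)a+b,\ (2-\rho)b+a\}.
\]
This function is increasing and $2$-Lipschitz in each argument.

\begin{proposition}\label{pr:two}
Let two targets at distances $a$ and $b$ be aligned, opposed, or parallel with the starting point between them. The optimal paths are exactly those that pursue a nearest target and then the other. For aligned targets the optimal cost is $\Phi(a,b)$. For opposed targets, a path that first hits the one at distance $a$ hits the other no earlier than $(1+\rho)a+b$.
\end{proposition}
\begin{proof}
Suppose that the target at distance $a$ is hit first, with delay $\lambda$. In the three cases, the distance to the other target is then at least
\[
b-\rho a-(1+\rho)\lambda,\qquad b+\rho a-(1-\rho)\lambda,\qquad a+b.
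\]
This gives the last claim, and bounds the cost from below by
\[
(2-\rho)a+b+(1-\rho)\lambda,\qquad(2+\rho)a+b+(1+\rho)\lambda,\qquad3a+b+2\lambda.
\]
If $a\le b$, the bound with $\lambda=0$ is attained, and only by two pursuits. In each bound $a$ has a larger coefficient than $b$, so starting with a strictly farther target is strictly worse.
\end{proof}

\begin{proposition}\label{pr:three}
Let the targets be $x=-h$, $x=h$ and $y=h$, and let the starting point be $(-h+a,h-b)$, where $0<a\le b$, $a\le2h/5$ and $b+\rho a\ne2h$. The only optimal path pursues $x=-h$, then the nearer remaining target, then the last one.
\end{proposition}
\begin{proof}
This path costs $U=3a+\Phi(2h,b+\rho a)$. Suppose that $x=-h$ is hit first, with delay $\lambda$. The other targets are then aligned, at distances $2h$ and at least $b+\rho a-\lambda$. So the cost is at least $U+\lambda$, and Proposition \ref{pr:two} settles the case of equality.

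If the order is $y=h$, $x=-h$, $x=h$, then $t_1\ge b$, $t_2\ge(1+\rho)b+a$ and $t_3\ge t_2+2h$. Since $U\le3a+(2-\rho)(b+\rho a)+2h$, the cost exceeds $U$ by at least $(1+3\rho)b-(1+2\rho-\rho^2)a>0$.

In all other orders $x=h$ precedes $x=-h$, so the cost is at least $(2h-a)+(4h-a)+b$. Since $U\le3a+2(2-\rho)h+b+\rho a$, the cost exceeds $U$ by at least $(2+2\rho)h-(5+\rho)a>0$.
\end{proof}

The next task is the game with one distance. Its value and the paths below are known \cite{AGbook,LC}. We give a proof because we need to know that there are no other optimal paths.

\begin{proposition}\label{pr:four}
Consider the four targets of level $1$, starting from the origin. Up to a symmetry, every optimal path is as follows. If $\rho<\sqrt5-2$, it pursues $x=1$ and then $y=1$. If $\rho>\sqrt5-2$, its first hit is at the point $(1,1)$ at time $1+v$. In both cases it then pursues $y=-1$ and finally $x=-1$.
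\end{proposition}
\begin{proof}
The two paths described cost
\[
C_1=13-4\rho-\rho^2,\qquad C_2=10-2\rho+4v.
\]
Let $C$ be the cost of any path. By symmetry its first target is $x=1$, hit at time $t_1=1+\lambda$. Let $b$ be the distance at that time to the second target, and write $t_2=t_1+b+\mu$.

\emph{The second target is $y=1$.} By (\ref{eq:delay}), $b\ge\max\{0,1-\rho-(1+\rho)\lambda\}$ and $x(t_2)\ge1+\rho b-\mu$. Hence
\[
C\ge t_1+3t_2+\Phi(2+\rho b,2)-2\mu=10-2\rho+4\lambda+(3+\rho)b+\mu.
\]
Substitute the lower bound for $b$. For $\mu=0$ the result is affine in $\lambda\in[0,v]$, with slope $1-4\rho-\rho^2$ and end values $C_1$ and $C_2$. It increases for $\lambda\ge v$. The slope is nonzero because $\rho$ is rational. So optimality requires $\lambda=\mu=0$ if $\rho<\sqrt5-2$, and $\lambda=v$, $b=\mu=0$ otherwise. Proposition \ref{pr:two} determines the rest of the path. From $(1,1)$ it allows two continuations, which a symmetry exchanges.

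\emph{The second target is $x=-1$.} Now $t_2=3+\lambda+\mu$, and $|y(t_2)|\le\rho+(1+\rho)(\lambda+\mu)$ by (\ref{eq:delay}). Thus $t_3\ge t_2+\max\{0,1-|y(t_2)|\}\ge3+v$ and $t_4\ge t_3+2$. So $C\ge12+2v>C_2$.

\emph{The second target is $y=-1$.} Here $b\ge1+\rho-(1-\rho)\lambda$, so $t_2\ge2+\rho$. Also $t_3\ge3$ and $t_4\ge t_2+2$. Thus $C\ge10+2\rho$, which exceeds $C_2$ if $\rho\ge1/2$. Let $\rho<1/2$. At time $t_2$ the remaining targets are opposed, at distances $2$ and at least $2-\rho b-(1+\rho)\mu$. By Proposition \ref{pr:two},
\begin{align*}
C&\ge t_1+3t_2+6-2\rho b-2(1+\rho)\mu\ge10+4\lambda+(3-2\rho)b\\
&\ge10+(3-2\rho)(1+\rho)=13+\rho-2\rho^2>C_1.\qedhere
\end{align*}
\end{proof}

\section{Solution of the problem with rapidly decreasing probabilities}
By Proposition \ref{pr:lex}, rapidly decreasing weights force the players to deal with the levels one at a time. We first use two levels to break the symmetry of the game, and then many levels to force a zigzag.

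The path of Proposition \ref{pr:four} ends at $(-1,-1-c)$. Along it $x$ covers $[-1,1+c_0]$ and $y$ covers $[-1-c,1]$, where
\[
(c_0,c)=\begin{cases}\bigl(\rho(1-\rho),\ \rho(1-\rho)(2+\rho)\bigr),&\rho<\sqrt5-2,\\ \bigl(0,\ 2\rho(1-\rho)\bigr),&\rho>\sqrt5-2.\end{cases}
\]
In both cases $c<2\rho$ and $c\le1/2$. Define
\[
D=1+\tfrac32\rho(1-\rho),\quad Y=1+c+\rho(D-1),\quad X=(1-\rho)(1+2\rho)D+\rho Y.
\]
Give level $D$ the second priority. Since $1+c_0<D<1+c$, its remaining targets are $x=-D$, $x=D$ and $y=D$. Proposition \ref{pr:three} applies with $a=D-1\le3/8$ and $b+\rho a=D+Y>2D$. So the path goes to $(-D,-Y)$, pursues $x=D$, pursues $y=D$, and arrives at
\[
Q_0=(X,D).
\]
We call the path so far the \emph{opening}. We shall use the inequalities
\begin{equation}\label{eq:XY}
\begin{gathered}
D<Y<X<(1+2\rho-2\rho^2)Y,\qquad Y\le15/8,\\
Y-D<Y/3,\qquad \rho(X+D)-D<Y.
\end{gathered}
\end{equation}
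The bounds on $X$ follow from $D<Y<(1+2\rho)D$. Next, $Y\le1+1/2+3/8$ and $Y-D<c\le(1+c)/3<Y/3$. In the last inequality the two sides differ by $(1-\rho^2)\bigl(Y+(1-2\rho)D\bigr)>0$.

During the opening $x$ covers $[-D,X]$ and $y$ covers $[-Y,D]$. The targets of level $h$ that it leaves are therefore
\begin{equation}\label{eq:left}
\begin{cases}y=h,\ x=-h&\text{if }D<h<Y,\\ y=\pm h,\ x=-h&\text{if }Y<h<X,\\ \text{all four}&\text{if }h>X.\end{cases}
\end{equation}

Let $N$ be even and larger than a constant depending only on $v$. Put $\theta=N^{-2}$ and
\[
h_k=D+k\theta\quad(0\le k\le N),\qquad h_{N+1}=Y+\theta,\qquad h_{N+2}=Y+2\theta,
\]
so that $h_N<Y$ and $h_{N+2}<X$. The \emph{base task} starts at $Q_0$ at time $0$. Its targets are those listed in (\ref{eq:left}) for the levels $h_1,\dots,h_{N+2}$. Each level is one class, and its targets have a common weight, chosen by Proposition \ref{pr:lex} so that lower levels have priority.

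\begin{proposition}\label{pr:base}
The base task has a unique optimal path $\gamma$. It is a polygon $Q_0Q_1\dots Q_{N+4}$, and it hits the targets at distinct times. Its first $N+2$ sides have velocities $\ey,-\ex,\dots,\ey,-\ex$, and the last two have velocities $-\ey,\ey$.

For $1\le k\le N+1$, the vertex $Q_k$ lies on $y=h_k$ if $k$ is odd and on $x=-h_k$ if $k$ is even. Further, $Q_{N+2}$ lies on $x=-h_{N+1}$, $Q_{N+3}=(-M,-h_{N+2})$ for some $M<5.7$, and $Q_{N+4}$ lies on $y=h_{N+2}$. Along $\gamma$, both $x$ and $|y|$ stay below $M-\rho^2/2$, and $x>-M$ except at $Q_{N+3}$.
\end{proposition}
\begin{proof}
We optimize the levels in turn. When level $h_k$ with $k\le N$ is taken up, the path is on one of the lines $y=h_{k-1}$, $x=-h_{k-1}$, and strictly short of the other. So one target of level $h_k$ is at distance $\theta$ and the other is farther. By Proposition \ref{pr:two} the path pursues the nearer one, turns on it at a point $Q_k$, and pursues the other.

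Let $\ell_k$ be the duration of this second pursuit. Then $Q_k=(\ell_k-h_k,h_k)$ for odd $k$ and $Q_k=(-h_k,h_k-\ell_k)$ for even $k$, with
\begin{equation}\label{eq:rec}
\ell_1=X+\rho\theta+h_1,\qquad\ell_{k+1}=\rho\ell_k+(1+\rho)(h_{k+1}-h_k).
\end{equation}
Hence $\ell_k\le\rho^{k-1}\ell_1+\theta/v$ for $k\le N$. For large $N$, the last inequality of (\ref{eq:XY}) gives $\ell_k-h_k<Y$ for $2\le k\le N$. In particular $y>-Y$ so far, and all three targets of level $h_{N+1}$ remain.

The path is now on $y=h_N$. Apply Proposition \ref{pr:three} after the symmetry $(x,y)\mapsto(-y,-x)$, with $a=h_{N+1}-h_N<Y/3$ and $b=a+\rho\ell_N$. The number $b+\rho a$ is the next term $\ell_{N+1}$ of (\ref{eq:rec}). It is less than $\rho\ell_N+2Y/3$, hence less than $Y$ for large $N$. So the path pursues $y=h_{N+1}$, $x=-h_{N+1}$ and $y=-h_{N+1}$, in this order.

The last of these pursuits takes more than $Y$ units of time and crosses $x=-h_{N+2}$ after $\theta/\rho$ units. Only $y=\pm h_{N+2}$ remain, and Proposition \ref{pr:two} completes the path. We obtain
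\begin{equation}\label{eq:M}
M=h_{N+1}+\rho(h_{N+1}+h_{N+2})-\rho^2\ell_{N+1}.
\end{equation}
By (\ref{eq:XY}), $M<3h_{N+2}<5.7$ and $M>(1+2\rho-\rho^2)Y>X+\rho^2$. The abscissae of $Q_{N+1}$ and $Q_{N+4}$ are negative because $\ell_{N+1}<Y$. So every vertex satisfies $x\le X+\rho\theta$ and $|y|\le h_{N+2}<X$, and $Q_{N+3}$ is the only leftmost one. The last claims follow.
\end{proof}

We now study the paths whose cost $J_0$ in the base task is close to the optimum $J_0^*$. From here on, $O(\cdot)$ hides a factor of at most $2^{q(N)}$, and \emph{small} means at most $2^{-q(N)}$. In each use $q$ is a suitable polynomial that depends only on $v$. All the data of the base task and of $\gamma$ have length polynomial in $N$.

Consider (\ref{eq:LP}) for the order of $\gamma$. Each leg of $\gamma$ uses a single direction, for a positive time. Call the corresponding variable \emph{basic} and the other three variables of the leg \emph{stray}. Since $\rho>0$, no direction is parallel to a target. The constraints therefore determine the basic variables, leg by leg, as affine functions of the stray variables $u_\nu$. The times $t_i$ and the endpoints of the legs are then affine functions of the $u_\nu$ too, and
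\begin{equation}\label{eq:red}
J_0=J_0^*+\sum_\nu r_\nu u_\nu.
\end{equation}
All coefficients can be computed in polynomial time. Any small nonnegative values of the stray variables are feasible.

For $1\le j<N$, two stray variables of the leg starting at $Q_j$ play a special role. The variable $\xi_j$ belongs to the direction in which $\gamma$ arrives at $Q_j$. The variable $\xi_j'$ belongs to the reverse of the direction in which $\gamma$ leaves $Q_j$. Let $r_j$ and $r_j'$ be their coefficients in (\ref{eq:red}). Let $T_k$ be the time at which $\gamma$ is at $Q_k$.

\begin{proposition}\label{pr:stab}
\begin{enumerate}
\item[(i)] All $r_\nu$ are positive, and $r_j'>r_j$.
\item[(ii)] Let $\Delta$ be small. A path with $J_0\le J_0^*+\Delta$ hits the base targets in the order of $\gamma$. Its hitting times, and its position at each time up to $T_{N+4}$, are within $O(\Delta)$ of those of $\gamma$.
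\item[(iii)] In the value of $-x$ at the hit of $y=-h_{N+2}$, the coefficient of $\xi_j$ is
\begin{equation}\label{eq:kappa}
\kappa_j=(1-\rho^2)\rho^{N+2-j}>0.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
(i) If $r_\nu\le0$, a small positive $u_\nu$ would give an optimal path other than $\gamma$. Now add the same time $u$ in two opposite directions to the leg starting at $Q_j$. No endpoint moves, and the cost grows by $2Wu$, where $W$ is the weight of the targets not yet hit. One pair of opposite directions gives $r_j'=2W$. The other gives $r_j+r_\nu=2W$ for some stray variable $u_\nu$.

(ii) If the program of some order has value $J_0^*$, an optimal point of it gives the path $\gamma$, and its $t_i$ are the hitting times of $\gamma$. These are distinct, so the order is that of $\gamma$. The values of all the programs have polynomial length, so every other order has value above $J_0^*+\Delta$. By (\ref{eq:red}) and (i), all stray variables are then $O(\Delta)$, and the claim follows.

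(iii) Take $j$ odd, the other case being symmetric, and let $\xi_j$ be the only nonzero stray variable. The extra move raises $y$ by $\xi_j$ and $x$ by $\rho\xi_j$. The motion to $x=-h_{j+1}$ then takes $\rho\xi_j$ longer, which lowers $y$ by $\rho^2\xi_j$. So $\ell_{j+1}$ decreases by $(1-\rho^2)\xi_j$. Now use (\ref{eq:rec}) and (\ref{eq:M}).
\end{proof}

\section{Hardness of the problem with different speeds}
We reduce from \textsc{Subset Sum}, which is NP-complete \cite{GJ}: given positive integers $\alpha_1,\dots,\alpha_s$ and $K$, is there $z\in\{0,1\}^s$ with $\sum_jz_j\alpha_j=K$? Take the least admissible $N$ that exceeds the length of this input, so that $s<N$. We fix below a small $\beta>0$, and after it a small $\eps>0$. We add $s+1$ levels to the base task, with the targets prescribed by (\ref{eq:left}).

For each $j\le s$ we add the level $h_j+\delta_j$, where
\[
\delta_j=\eps\alpha_j/\kappa_j<\theta.
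\]
It has two targets. The \emph{optional} one lies just beyond the line on which $\gamma$ turns at $Q_j$. After this turn, $\gamma$ first returns to that line at a time $T_j'>T_j$ and crosses it, in the interior of the side $Q_{j+1}Q_{j+2}$. The \emph{automatic} one lies just beyond the other target of level $h_j$. The path $\gamma$ first reaches that target at a time $T_j''$ and crosses it, in the interior of $Q_jQ_{j+1}$. We give both new targets the weight $w_j$ defined by
\begin{equation}\label{eq:tie}
w_j(T_j'-T_j)=r_j\delta_j-\beta\eps\alpha_j.
\end{equation}
It is positive provided $\beta<r_j/\kappa_j$. Equation (\ref{eq:tie}) says that a detour to the optional target gains slightly less than it costs.

Finally we add the \emph{test level} $h^*=M+\eps K$, with weight $\tau=\beta\eps(K+1)$ on each of its four targets. Let $V$ be the least sum of the hitting times of $x=M$, $y=M$ and $y=-M$, starting from $Q_{N+4}$. It is the minimum of six linear programs. Write $J$ for the cost in the enlarged task, and put
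\[
\bar J=J_0^*+\sum_{j\le s}w_j(T_j'+T_j'')+\tau(T_{N+3}+3T_{N+4}+V).
\]
All new weights are $O(\eps)$, so errors of $O(\eps)$ in the new hitting times change $J$ by $O(\eps^2)$.

\begin{proposition}\label{pr:gap}
Let $\beta$ and then $\eps$ be small. If the instance of \textsc{Subset Sum} has a solution, then $\min J\le\bar J+\beta\eps K+O(\eps^2)$. Otherwise $\min J\ge\bar J+\beta\eps(K+1)-O(\eps^2)$.
\end{proposition}
\begin{proof}
Let $z$ be a solution. Set $\xi_j=z_j\delta_j$ for $j\le s$, set the other stray variables to zero, and make each stray move at the start of its leg. Then $J_0\le J_0^*+\sum_jz_jr_j\delta_j$. Up to $O(\eps)$, the $j$-th automatic target is hit by time $T_j''$, and the $j$-th optional target by time $T_j$ if $z_j=1$ and by time $T_j'$ if $z_j=0$.

By Proposition \ref{pr:stab}(iii), the path reaches
\[
-x=M+\sum_j\kappa_jz_j\delta_j=h^*
\]
at time $T_{N+3}+O(\eps)$. After the last base target it moves to $Q_{N+4}$, which takes time $O(\eps)$ since $\ex$ and $\ey$ span the plane. It then follows a path realizing $V$, with three excursions of duration $2\eps K$ to reach the other test targets. With (\ref{eq:tie}) this gives the first bound.

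For the second bound take an optimal path. Following $\gamma$ and then pursuing the test targets costs $J_0^*+O(\eps)$, so Proposition \ref{pr:stab}(ii) applies with $\Delta=O(\eps)$. In what follows, legs are delimited by the base targets only. Let $z_j=1$ if the $j$-th optional target is hit during the leg that contains the variable $\xi_j$, and $z_j=0$ otherwise. It cannot be hit before that leg. Put $Z=\sum_jz_j\alpha_j$. Let $\chi=0$ if $x=-h^*$ is hit during the last two legs, and $\chi=1$ otherwise.

The path stays within $O(\eps)$ of $\gamma$, a polygon with data of polynomial length and no side parallel to a target. This gives the following lower bounds, each up to $O(\eps)$.
\begin{itemize}
\item The $j$-th automatic target is not hit before $T_j''$.
\item The $j$-th optional target is not hit before $T_j$. If $z_j=0$, it is not hit before $T_j'$.
\item The target $x=-h^*$ is not hit before $T_{N+3}$. If $\chi=1$, it is not hit before $T_{N+4}>T_{N+3}+1$.
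\item The other three test targets are not hit before $T_{N+4}$, and their hitting times sum to at least $3T_{N+4}+V$.
\end{itemize}
For the last item, note that from $Q_{N+4}$ one can join the path in time $O(\eps)$ and then copy it. Adding these bounds and using (\ref{eq:red}) and (\ref{eq:tie}), we get
\begin{equation}\label{eq:low}
J\ge\bar J+\omega+\beta\eps Z+\tau\chi-O(\eps^2),\qquad\omega=\sum_\nu r_\nu u_\nu-\sum_{j\le s}z_jr_j\delta_j.
\end{equation}

In the leg containing $\xi_j$, only the directions of $\xi_j$ and $\xi_j'$ approach the optional target, at rates $1$ and $\rho$. Hence $\xi_j+\rho\xi_j'\ge z_j\delta_j$. Since $r_j'>r_j$,
\[
\omega\ge\sum_{j\le s}r_j(\xi_j+\rho\xi_j'-z_j\delta_j)+(1-\rho)\sum_{j\le s}r_j\xi_j'+\sum_{\text{other }\nu}r_\nu u_\nu,
\]
and every term on the right is nonnegative. Thus $\omega\ge0$, we have $\xi_j\le z_j\delta_j+O(\omega)$ for $j\le s$, and all remaining stray variables are $O(\omega)$.

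The basic direction increases $-x$ in the next to last leg and decreases it in the last leg. So on these two legs $-x$ exceeds its value at their common endpoint by at most the sum of their stray variables. By Proposition \ref{pr:stab}(iii), on these legs
\[
-x\le M+\sum_{j\le s}\kappa_j\xi_j+O(\omega)\le M+\eps Z+G\omega,
\]
where $G=2^{q(N)}$ depends on neither $\beta$ nor $\eps$. Fix $\beta\le1/(2G)$ with $\beta<\min_jr_j/\kappa_j$. Then $\chi=0$ and $Z<K$ imply $\omega\ge2\beta\eps(K-Z)$.

If there is no solution, then $Z\ne K$. If $\chi=1$ or $Z\ge K+1$, the second bound is immediate from (\ref{eq:low}). If $\chi=0$ and $Z\le K-1$, it follows from
\[
\omega+\beta\eps Z\ge\beta\eps(2K-Z)\ge\beta\eps(K+1).\qedhere
\]
\end{proof}

Choose $\eps$ of polynomial length so that both error terms are less than $\beta\eps/2$ and $h^*<6$. Then the instance of \textsc{Subset Sum} has a solution if and only if
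\begin{equation}\label{eq:thr}
\min J\le\bar J+\beta\eps(K+1/2).
\end{equation}

It remains to turn the enlarged task into a Rendezvous game. Start at the origin and take all four targets of every level, with a common weight for each level. The first class is level $1$ and the second is level $D$. The third consists of the levels of the enlarged task, with the weights chosen above. Combine the three classes by Proposition \ref{pr:lex} and normalize the total weight to $1$. The distances are the levels multiplied by $1+v$.

Up to a symmetry, the paths that are optimal for the first two classes are those that begin with the opening. Before its first hit the opening stays in $(-1,1)^2$, and from then on it is determined. So the cost of the third class is $J$ plus a constant. This constant accounts for the targets hit during the opening and for the wait that the opening imposes on the others, and it is computable in polynomial time. Hence $R$ is an increasing affine function of $\min J$ whose coefficients are computable in polynomial time, and (\ref{eq:thr}) becomes a comparison of $R$ with a rational number. Together with membership in NP, this proves our main result.

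\begin{theorem}\label{th:hard}
Fix a rational $v$ with $0<v<1$, and consider the asymmetric Rendezvous game on the line with speed bounds $v$ and $1$ and no markers. Given a finite rational distribution of the initial distance and a rational number $R_0$, in binary, it is NP-complete to decide whether $R\le R_0$. This remains true when the largest distance is less than six times the smallest.
\end{theorem}

Since (\ref{eq:LP}) gives the value once the best order of the meetings is known, finding that order is NP-hard as well. Formula (\ref{eq:kappa}) shows why the reduction needs $0<v<1$. The lasting effect of a detour is proportional to $(1-\rho^2)\rho^{N+2-j}$, which vanishes exactly for an immobile player and for equal speeds. We do not know whether Theorem \ref{th:hard} remains true when a player holds a marker that can be dropped at a chosen time.

\end{document}
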